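\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\risk}{\mathcal{R}}
\newcommand{\rdro}{\mathcal{R}_{\rm dro}}
\newcommand{\amin}{\alpha_{\min}}
\newcommand{\numax}{\nu_{\max}}

\title{A Short Proof of Fairness Without Demographics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A model that serves a small group badly drives that group away, and then has less data from which to improve. Hashimoto, Srivastava, Namkoong and Liang showed that a sufficiently small chi-square distributionally robust risk stops this feedback: every latent group keeps a minimum share of the users and has bounded risk in every round. In this paper, we give a simpler proof of their guarantee. We track how far each user count lies below a fixed reference level. The arrival terms then cancel, and the step from one round to the next takes two lines. The proof is self-contained and covers the original theorem with its original constants. It also allows a smaller robustness radius, and the same two lines yield the best possible retention threshold.
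\end{abstract}

\section{Introduction}

Imagine a predictive keyboard that is refit every month to the text of its current users. If its suggestions are poor for one dialect, some speakers of that dialect will uninstall it. The next training set will contain less of the dialect, and the next model may be worse at it. \citet{hashimoto2018} call the initial difference in quality \emph{representation disparity}, and its growth under retraining \emph{disparity amplification}.

Their main result is that distributionally robust optimization (DRO) guards against both without seeing any group labels. It has a static part (their Proposition~2): the robust risk bounds the risk of any group that is large enough. It also has a dynamic part (their Proposition~4): a large enough group with low enough risk stays large enough. Alternating the two controls the worst group's risk over all rounds (their Section~4.4).

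Most of the original proof goes to the dynamic part, and this is the part we simplify. A group's proportion evolves by a quotient that depends on the current population size. We observe that the \emph{gaps} between the counts and suitable reference levels obey homogeneous linear inequalities, and that the group's gap closes faster than the population's (Section~\ref{sec:amp}). A standard density bound then completes the theorem (Section~\ref{sec:dro}). The entire proof is in Sections~\ref{pf:step}--\ref{pf:main}.

\subsection{Fairness for Unknown Groups and over Time}

The static part is well understood. \citet[Example~3]{duchi2021} describe subpopulations by a bound on their density and identify the worst subpopulation risk with conditional value-at-risk. \citet{zhai2021} extend the chi-square bound to the Cressie--Read divergences. Our static step is the familiar fact that the R\'enyi divergence of order $2$ is at most that of order $\infty$ \citep{vanerven2014}. We include its one-line proof and claim no novelty for it.

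Later work on the dynamics has pursued other questions. \citet{zhang2019} use the same recursion to show that common fairness constraints can worsen representation, and they compute the limiting ratio of group sizes that appears in our sharpness example. \citet{dean2022} consider several competing learners, \citet{chen2023} treat participation as a control problem, and \citet{jin2024} study convergence of fair retraining in performative prediction. We know of no proof of the dynamic part other than the original, so that is our point of comparison. Subtracting the fixed point of an affine recursion is a textbook device. Our contribution is to apply it to the group and the population together.

\section{Problem setup}
\label{sec:setup}

We work in the model of \citet{hashimoto2018} and keep their notation.

\textbf{Representation disparity:} Queries are drawn from a mixture $P=\sum_{k=1}^K\alpha_kP_k$ whose weights and components are hidden from the learner. Given a measurable loss $\ell$, a model $\theta$ has risk $\risk_k(\theta):=\E_{P_k}[\ell(\theta;Z)]$ on group $k$, which we take to be finite.

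\textbf{Disparity amplification:} In each round, group $k$ gains $b_k>0$ new users and keeps a fraction $\nu(\risk_k)$ of its existing ones. The retention function $\nu$ is nonincreasing with values in $[0,1]$.

\begin{definition}[Dynamics]
\label{def:dyn}
Given models $\theta^{(0)},\theta^{(1)},\dots$, the expected user counts start from $\lambda_k^{(0)}=b_k$ and follow
\[
\lambda_k^{(t+1)}=\nu_k^{(t)}\lambda_k^{(t)}+b_k,
\qquad \nu_k^{(t)}:=\nu\bigl(\risk_k(\theta^{(t)})\bigr).
\]
The total count is $\lambda^{(t)}:=\sum_l\lambda_l^{(t)}$, the proportions are $\alpha_k^{(t)}:=\lambda_k^{(t)}/\lambda^{(t)}$, and the query distribution is $P^{(t)}:=\sum_l\alpha_l^{(t)}P_l$.
\end{definition}

As in the original proof, all groups obey a common cap on retention:
\begin{equation}
\label{eq:cap}
\nu_l^{(t)}<\numax<1\qquad\text{for every group $l$ and every round $t$ considered.}
\end{equation}
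Let $B:=\sum_l b_l$, and define the \emph{capacity} $M:=B/(1-\numax)$, so that
\begin{equation}
\label{eq:M}
M=\numax M+B.
\end{equation}

Fix a floor $\amin\in(0,1)$. The aim is to keep the proportions above this floor and thereby bound $\risk_{\max}^T:=\max_{k,\,t\le T}\risk_k(\theta^{(t)})$. The sequence of models is arbitrary. If it is fit to random samples, our statements apply to each realization.

\section{Disparity amplification}
\label{sec:amp}

This section shows how much retention suffices to keep a group above the floor.

\subsection{Motivating example}

Let $(b_1,b_2)=(20,80)$, $\numax=0.9$ and $\amin=0.1$. The capacity is $1000$, and a tenth of it is $100$. Suppose the minority is retained at rate $0.8$, which is just enough to sustain $100$ users. It starts with $20$ users and never reaches $100$, so dividing its count by the capacity does not show that its share is at least a tenth.

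Now look at the gaps. The minority lies $80\cdot0.8^t$ below $100$, while the total lies at least $900\cdot0.9^t$ below $1000$. Therefore
\[
100-\lambda_1^{(t)}<\tfrac1{10}\bigl(1000-\lambda^{(t)}\bigr),
\]
which says exactly that $\alpha_1^{(t)}>1/10$. Lower retention gives the minority a lower limit, but also brings it to that limit sooner.

\subsection{Conditions that prevent disparity amplification}

In general, we ask that group $k$ would not shrink if it had $\amin M$ users.

\begin{proposition}
\label{prop:step}
Assume \eqref{eq:cap} at round $t$, and suppose that
\begin{equation}
\label{eq:sustain}
\amin M\le\nu_k^{(t)}\amin M+b_k.
\end{equation}
If $\lambda^{(t)}\le M$ and $\alpha_k^{(t)}\ge\amin$, then $\lambda^{(t+1)}<M$ and $\alpha_k^{(t+1)}>\amin$.
\end{proposition}

The proof is in Section~\ref{pf:step}, and it does not use the initial condition. For strictly decreasing $\nu$, Proposition~4 of \citet{hashimoto2018} assumes that $\risk_k(\theta^{(t)})$ is at most
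\begin{equation}
\label{eq:orig}
\nu^{-1}\!\left(1-\frac{(1-\numax)b_k}{\amin B}\right)
=\nu^{-1}\!\left(1-\frac{b_k}{\amin M}\right).
\end{equation}
Applying $\nu$ turns this assumption into \eqref{eq:sustain}, so Proposition~\ref{prop:step} contains their result.

\textbf{Comparison with the original argument:} The original proof bounds the quotient defining $\alpha_k^{(t+1)}$ and solves the desired inequality for $\nu_k^{(t)}$. This gives a threshold involving the mean retention and $1/\lambda^{(t)}$. It then bounds the mean, uses the hypothesis $b_k/B>\amin$ to determine the sign of the $1/\lambda^{(t)}$ term, substitutes the worst population size, and simplifies to \eqref{eq:orig}.

Working with gaps removes the state-dependent threshold, the sign analysis and the worst case over population sizes. The hypothesis $b_k/B>\amin$ is never invoked; it is in fact a consequence of \eqref{eq:cap} and \eqref{eq:sustain}. The same two lines also give $\lambda^{(t+1)}<M$, which is needed to iterate and which the original leaves implicit.

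\section{Distributionally robust optimization}
\label{sec:dro}

Condition \eqref{eq:sustain} concerns the risk of a hidden group. We first bound this risk by a quantity that depends only on the mixture, and then iterate.

\subsection{Bounding the risk of a hidden group}

For a probability distribution $Q\ll P$ with density $L=dQ/dP$, let
\[
D_{\chi^2}(Q\|P):=\E_P[(L-1)^2]=\E_P[L^2]-1.
\]
The robust risk at radius $r$ is
\[
\rdro(\theta;r):=\sup\bigl\{\E_Q[\ell(\theta;Z)]:Q\ll P,\ D_{\chi^2}(Q\|P)\le r\bigr\},
\]
where we include only those $Q$ for which the expectation is defined. We write $\rdro^{(t)}$ when $P=P^{(t)}$.

\begin{proposition}
\label{prop:static}
If $\alpha_k>0$ and $r\ge1/\alpha_k-1$, then $\risk_k(\theta)\le\rdro(\theta;r)$ for every $\theta$.
\end{proposition}

See Section~\ref{pf:static} for the proof. Proposition~2 of \citet{hashimoto2018} uses the radius $(1/\alpha_k-1)^2$. For $\alpha_k\le1/2$ and for $\alpha_k=1$ this is at least $1/\alpha_k-1$, so their statement follows.

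For $1/2<\alpha_k<1$ the squared radius is too small, and Proposition~\ref{prop:static} is the necessary correction. Take two groups concentrated at distinct points, with loss $1$ on group $k$ and loss $0$ on the other. A distribution with mass $q$ on group $k$ has risk $q$ and divergence $(q-\alpha_k)^2/(\alpha_k(1-\alpha_k))$. Hence $\rdro(\theta;r)$ reaches $\risk_k(\theta)=1$ only when $r\ge1/\alpha_k-1$. The correction does not affect their guarantee over time, which uses only the radius attached to the floor.

\subsection{Stability over all time steps}

Propositions~\ref{prop:step} and~\ref{prop:static} supply each other's hypotheses, which gives the main theorem.

\begin{theorem}[after \citealp{hashimoto2018}]
\label{thm:main}
Assume Definition~\ref{def:dyn} and \eqref{eq:cap}, and let $r\ge1/\amin-1$. Let $k$ be a group with $\alpha_k^{(0)}\ge\amin$, and let $\tau_k$ be a risk level with
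\begin{equation}
\label{eq:tau}
\nu(\tau_k)\ge1-\frac{b_k}{\amin M}.
\end{equation}
If $\rdro^{(t)}(\theta^{(t)};r)\le\tau_k$ for $t=0,\dots,T$, then for each of these $t$,
\[
\risk_k(\theta^{(t)})\le\rdro^{(t)}(\theta^{(t)};r)
\qquad\text{and}\qquad
\alpha_k^{(t+1)}>\amin.
\]
In particular, if the hypotheses hold for every group, then
\[
\risk_{\max}^T\le\max_{t\le T}\rdro^{(t)}(\theta^{(t)};r)\le\min_k\tau_k.
\]
\end{theorem}

The proof is in Section~\ref{pf:main}. To recover the original guarantee, take $\tau_k$ equal to \eqref{eq:orig} and $r=(1/\amin-1)^2$. This radius is allowed because $\amin\le1/2$ when two or more groups start at or above the floor. With a single group, $P^{(t)}=P_1$ and there is nothing to prove. In the motivating example, the theorem permits radius $9$ in place of $81$.

\subsection{Using the dual objective}

In practice one trains on
\[
F(\theta;\eta):=\eta+C\Bigl(\E_P\bigl[(\ell(\theta;Z)-\eta)_+^2\bigr]\Bigr)^{1/2}.
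\]
\citet{hashimoto2018} relate $F$ to the robust risk by quoting a duality formula of \citet[Lemma~1]{duchi2021}. The guarantee needs only the easy direction of that formula, which we prove in Section~\ref{pf:dual}.

\begin{proposition}
\label{prop:dual}
If $r\ge0$ and $C\ge\sqrt{1+r}$, then $\rdro(\theta;r)\le F(\theta;\eta)$ for every $\theta$ and every $\eta\in\mathbb{R}$.
\end{proposition}

This covers their choice $C=\sqrt{1+2r}$. Thus the risk hypothesis of Theorem~\ref{thm:main} holds whenever, in each round, some $\eta$ gives $F(\theta^{(t)};\eta)\le\tau_k$ under $P^{(t)}$.

\subsection{The best retention threshold}

Condition \eqref{eq:tau} is conservative, because a group that loses users also reduces the total. Comparing group $k$ with the \emph{remaining} groups removes this slack.

\begin{proposition}
\label{prop:sharp}
Let $K\ge2$ and $b_k/B\ge\amin$, and set
\[
c_k:=1-(1-\numax)\,\frac{1-\amin}{\amin}\,\frac{b_k}{B-b_k}.
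\]
Theorem~\ref{thm:main} remains true with \eqref{eq:tau} replaced by $\nu(\tau_k)\ge c_k$. Conversely, for every $u$ with $0\le u<c_k$, there is an instance with $\nu(\tau_k)=u$ that meets all the other hypotheses in every round, yet has $\alpha_k^{(t)}<\amin$ for all large $t$.
\end{proposition}

See Section~\ref{pf:sharp} for the proof. In the motivating example, the required retention falls from $0.8$ to $0.775$.

\section{Discussion}

The DRO guarantee rests on two facts. A group above the floor has bounded density with respect to the mixture, so the robust risk bounds its risk. A group with low risk closes its gap to $\amin M$ faster than the population closes its gap to $M$, so it stays above the floor.

The theorem keeps the limitations of the original. It concerns population risks, and it assumes that the learner achieves a small robust risk in every round. It does not assert that the models converge. The instability criterion for empirical risk minimization in \citet{hashimoto2018} is a separate result, which the guarantee does not use and which we have not revisited.

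\appendix
\section{Appendix}

Throughout, we write $a=\amin$. Within a single step we drop the superscript $t$ and mark round $t+1$ with a prime.

\subsection{Proof of Proposition~\ref{prop:step}}
\label{pf:step}

By \eqref{eq:cap}, $\lambda'<\numax\lambda+B$. Subtracting this from \eqref{eq:M} gives
\[
M-\lambda'>\numax(M-\lambda)\ge\nu_k(M-\lambda)\ge0.
\]
Subtract $\lambda_k'=\nu_k\lambda_k+b_k$ from \eqref{eq:sustain}, then use $\lambda_k\ge a\lambda$ and the line above:
\[
aM-\lambda_k'\le\nu_k(aM-\lambda_k)\le a\nu_k(M-\lambda)<a(M-\lambda').
\]
The first line says $\lambda'<M$, and the second says $\lambda_k'>a\lambda'$. \qed

\subsection{Proof of Proposition~\ref{prop:static}}
\label{pf:static}

Since $\alpha_kP_k\le P$, the density $L=dP_k/dP$ exists and satisfies $0\le L\le1/\alpha_k$. Hence $\E_P[L^2]\le\E_P[L]/\alpha_k=1/\alpha_k\le1+r$, so $P_k$ is one of the distributions in the supremum defining $\rdro(\theta;r)$. \qed

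\subsection{Proof of Theorem~\ref{thm:main}}
\label{pf:main}

The inequalities $\lambda^{(t)}\le M$ and $\alpha_k^{(t)}\ge a$ hold at $t=0$, since $\lambda^{(0)}=B\le M$. Suppose they hold at some $t\le T$. Proposition~\ref{prop:static} gives $\risk_k(\theta^{(t)})\le\rdro^{(t)}(\theta^{(t)};r)\le\tau_k$. Thus $\nu_k^{(t)}\ge\nu(\tau_k)$, and \eqref{eq:tau} implies \eqref{eq:sustain}. By Proposition~\ref{prop:step}, both inequalities hold strictly at $t+1$. \qed

\subsection{Proof of Proposition~\ref{prop:dual}}
\label{pf:dual}

If $Q$ has density $L$ with $\E_P[L^2]\le1+r$, then the Cauchy--Schwarz inequality gives
\[
\E_Q[\ell]\le\eta+\E_P[L\,(\ell-\eta)_+]
\le\eta+\sqrt{1+r}\,\bigl(\E_P[(\ell-\eta)_+^2]\bigr)^{1/2}\le F(\theta;\eta).
\]
Take the supremum over $Q$. \qed

\subsection{Proof of Proposition~\ref{prop:sharp}}
\label{pf:sharp}

Let $\mu:=\lambda-\lambda_k$, $N:=(B-b_k)/(1-\numax)$ and $\gamma:=a/(1-a)$. Then $\alpha_k-a$ has the same sign as $\lambda_k-\gamma\mu$, and $c_k=1-b_k/(\gamma N)$.

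Suppose that $\mu\le N$, $\lambda_k\ge\gamma\mu$ and $\nu_k\ge c_k$. We have $\mu'<\numax\mu+B-b_k$ and $\gamma N\le\nu_k\gamma N+b_k$, so the subtractions of Section~\ref{pf:step} give
\begin{gather*}
N-\mu'>\numax(N-\mu)\ge\nu_k(N-\mu)\ge0,\\
\gamma N-\lambda_k'\le\nu_k(\gamma N-\lambda_k)\le\gamma\nu_k(N-\mu)<\gamma(N-\mu').
\end{gather*}
Hence $\mu'<N$ and $\alpha_k'>a$. Since $\mu^{(0)}=B-b_k\le N$, the induction of Section~\ref{pf:main} applies with $\mu\le N$ in place of $\lambda\le M$.

For the converse, $b_k\ge aB$ implies $c_k\le\numax$, so we may pick $w\in(u,\numax)$. Take $\nu(x)=1-x$ and $\ell(\theta;z)=z$ on $[0,1]$. Let $P_k$ be the point mass at $1-u$, let every other $P_l$ be the point mass at $1-w$, and set $\tau_k=1-u$. The retention rates are $u$ and $w$, so \eqref{eq:cap} holds. The loss is at most $\tau_k$ almost surely, so the robust risk is at most $\tau_k$ at every radius and in every round. Summing the geometric series,
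\[
\lim_{t\to\infty}\frac{\lambda_k^{(t)}}{\mu^{(t)}}=\frac{b_k(1-w)}{(B-b_k)(1-u)}.
\]
As $w\uparrow\numax$, the right side tends to $b_k/(N(1-u))$, which is less than $\gamma$ because $u<c_k$. For $w$ close enough to $\numax$, we therefore have $\alpha_k^{(t)}<a$ for all large $t$. \qed

\end{document}
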